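# Stochastic Relaxation for Preemption of Contiguous Flows: Rapid Mixing at Equal Bandwidths, Metastability and Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connection preemption removes low-priority flows from a route to admit a new connection. Stochastic relaxation, or Gibbs sampling, lets these decisions be made one flow at a time with local information. Jeon and Ji proposed this approach and left two questions open: how long it takes, and whether it is valid when flows are long. This work answers both for the flow-level Gibbs sampler with hard capacity constraints, assuming that each flow uses consecutive links of the route.

We first show that, when bandwidths are equal, the relaxation time is at most $40LF^2e^{2c_{\max}/T}$. Here $L$ is the route length, $F$ the largest number of flows on a link, $c_{\max}$ the largest cost of one flow, and $T$ the temperature. Flow lengths, capacities and temperature are arbitrary. It follows that every single-rate loss network on a line relaxes in time polynomial in its length and offered load. For equal-bandwidth flows of bounded length we obtain a bound independent of $L$. The main tool is a variance inequality for totally unimodular systems. We then show that two-hop flows of bandwidths $1$ and $1+1/m$ can make the relaxation time exponential in a power of the number of flows, at any fixed temperature. Nevertheless, if bandwidths and costs each vary by a bounded factor, the sampler at a suitable temperature finds a $(1+\epsilon)$-optimal preemption in polynomial time, for every fixed $\epsilon>0$.

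## I. Introduction

A multi-class network admits an important connection on a congested route by preempting less important flows. Choosing the cheapest set of flows is NP-hard [2], and the information needed is spread over the route. It is therefore attractive to let a decision emerge from many small local updates.

Jeon and Ji [1] describe the decisions by a Gibbs distribution and update them by stochastic relaxation [3]. Their analysis has two restrictions. Its near-optimality bound is derived for flow lengths with a geometric tail, and it relies on convergence in the limit of infinite time. They list long-range dependent flows, as on lines and rings, and computation time as open problems.

Both problems have the same source. Two good decisions can differ in many flows at every link. The standard way to transform one into the other is to sweep along the route, suspending the flows that cross the current link. This gives a time bound that is exponential in the load of a link, and a link may carry thousands of flows.

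Hence the issues are: (a) *When* does stochastic relaxation reach equilibrium in polynomial time? (b) *How* good are its decisions when it does not? We study both for flows that use consecutive links.

**Markov chain perspective:** One might expect the range of spatial dependence to decide whether convergence is polynomial. We find that long flows cause no obstruction at equal bandwidths, while a slight inequality of bandwidths can cause one even for short flows.

(a) *Decomposition of dependence:* For any totally unimodular system, we bound the variance of a function through exchanges that cannot be split further (Lemma 2). On a route with equal bandwidths, such an exchange is one cycle of flows and spare capacity. It can be carried out with at most two flows suspended at a time (Lemma 3).

(b) *Rapid mixing:* With equal bandwidths, the relaxation time is polynomial in $L$, $F$ and $e^{c_{\max}/T}$ for flows of any length (Theorem 1). This is our main result. For bounded flow lengths, the dependence on $L$ can be removed (Theorem 2). Both bounds carry over to single-rate linear loss networks at every load (Corollary 2).

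(c) *Metastability:* Theorem 1 fails for bandwidths whose ratio tends to one, even if no flow is longer than two hops (Theorem 3).

(d) *Near-optimality without equilibrium:* If bandwidths and costs each lie within a bounded ratio, stochastic relaxation is a randomized polynomial-time approximation scheme, for flows of any length (Theorem 4).

Section II formulates the problem, and Section III defines the model and the algorithm. Section IV develops the decomposition. Section V gives the results on convergence and near-optimality. Section VI discusses earlier work, and Section VII concludes. The proofs are in the Appendix.

## II. Distributed Preemption

### A. Example

Take three links with residual capacities $1,2,1$. Four flows of unit bandwidth use the link sets $a=\{1,2,3\}$, $b=\{2\}$, $c=\{1,2\}$ and $d=\{2,3\}$. Let the cost of preempting a flow be its length.

Keeping $\{a,b\}$ and keeping $\{c,d\}$ are both optimal. They are connected by the single-flow changes
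$$\{a,b\}\to\{b\}\to\{b,c\}\to\{c\}\to\{c,d\},$$
with preemption costs $4,7,5,6,4$. Thus a local algorithm has to cross a barrier. The question is whether such barriers, in cost or in entropy, can become prohibitive on a large route.

### B. Problem Formulation

**Assumptions:** The route is given. It has nodes $1,\dots,L+1$, and link $i$ joins nodes $i$ and $i+1$. There are $n\ge1$ preemptable flows. Each is *contiguous*: flow $k$ enters at node $l_k$, leaves at node $r_k>l_k$, and uses the links $I_k=\{l_k,\dots,r_k-1\}$.

Contiguity holds on lines and trees, on rings with shortest-path routing, and whenever all routes are unique shortest paths. It is assumed throughout. We make no statistical assumption on the traffic.

**Variables:** Flow $k$ has bandwidth $B_k>0$ and preemption cost $c_k>0$. In [1], $c_k=\alpha_kB_k$ for a priority weight $\alpha_k$. Let $C_i\ge0$ be the capacity left for these flows on link $i$ after the new connection is admitted. Let $x_k=1$ if flow $k$ is kept, and $x_k=0$ if it is preempted.

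**Problem statement:** Minimize
$$H(x)=\sum_kc_k(1-x_k)$$
over the feasible set
$$\Omega=\Big\{x\in\{0,1\}^n:\ \sum_{k:\,i\in I_k}B_kx_k\le C_i\ \text{ for all } i\Big\}.$$

**Goal:** We want to bound the time that local updates need to reach equilibrium, and the time they need to come close to the minimum.

**Table I. Notations**

| Symbol | Meaning |
|---|---|
| $H^*$ | Minimum of $H$ on $\Omega$ |
| $F$ | Largest number of flows using one link |
| $c_{\min},c_{\max}$ | Smallest and largest cost of a flow |
| $\lambda_k,\lambda$ | Weight of flow $k$, and $\max_k\lambda_k$ |
| $\Lambda$ | $\max_i\sum_{k:\,i\in I_k}\lambda_k$ |
| $C$ | $\max\{1,C_1,\dots,C_L\}$ |

## III. Probabilistic Model and Algorithm

### A. Global Model

At temperature $T$, put $\lambda_k=e^{c_k/T}$. The Gibbs distribution on $\Omega$ is proportional to $e^{-H/T}$, that is,
$$\pi(x)=Z^{-1}\prod_k\lambda_k^{x_k},$$
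where $Z$ is the normalizing constant. We also use this formula for arbitrary weights $\lambda_k>0$.

### B. Distributed Algorithm

Each flow has an independent Poisson clock of rate one. When the clock of flow $k$ rings, the links in $I_k$ report whether $k$ fits alongside the other flows currently kept. If it fits, $x_k$ is set to $1$ with probability $\lambda_k/(1+\lambda_k)$. In all other cases $x_k$ is set to $0$. The process starts from any feasible decision, for example $x=0$. We call it *stochastic relaxation*.

The algorithm of [1] keeps a separate copy of each decision at each link, truncates their interactions, and penalizes overload. Here a flow has one decision and capacities are enforced exactly, so there is no truncation error. An update consults only the links of one flow. In one unit of time each flow is updated once on average, and signalling delays are ignored.

Let $\nabla_kg(x)=g(x)-g(x-e_k)$ if $x_k=1$, and $\nabla_kg(x)=0$ otherwise. Define
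$$\mathcal D(g)=\sum_{x,k}\pi(x)(\nabla_kg(x))^2,\qquad \mathcal E(g)=\sum_{x,k}\frac{\pi(x)}{1+\lambda_k}(\nabla_kg(x))^2 .$$
The process is irreducible and reversible with respect to $\pi$, and $\mathcal E$ is its Dirichlet form. Clearly $\mathcal D\le(1+\lambda)\mathcal E$.

**Definition 1.** *The relaxation time $\tau$ is the least constant such that $\mathrm{Var}_\pi(g)\le\tau\,\mathcal E(g)$ for all $g:\Omega\to\mathbb R$.*

Thus $\tau$ is the inverse spectral gap. From an initial state $x$, the total variation distance to $\pi$ at time $t$ is at most $\pi(x)^{-1/2}e^{-t/\tau}$.

## IV. Decomposition of Spatial Dependence

### A. Reduction to Elementary Exchanges

This subsection applies to any totally unimodular matrix $A$ and integer vector $b$.

A *box* $Q$ is a product of nonempty finite integer intervals. Let $\sigma(Q)$ be the sum of its lowest and highest corners, so that $w\mapsto\sigma(Q)-w$ maps $Q$ onto itself. Call $Q$ *balanced* if $A\sigma(Q)=2b$. A coordinate is *open* in $Q$ if its range is exactly $\{0,1\}$. A *solution* is an integer point with $Aw=b$. Let $\Omega(Q)$ be the set of solutions in $Q$, and let $N(Q)=|\Omega(Q)|$.

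**Lemma 1:** *Let $Q$ be balanced and let $u$ be open in $Q$. For every vector $b'$ and every $a\in\{0,1\}$,*
$$\#\{w\in Q:\ Aw=b',\ w_u=a\}\le N(Q)/2 .$$

This is a version, with one coordinate fixed, of an inequality of Leake and Mohammadi Yekta [4]. The proof in Appendix A uses their induction on boxes. The exact factor $1/2$ is essential for what follows.

**Definition 2.** *Let $[X,Y]$ be the smallest box containing $X$ and $Y$. Two distinct solutions $X,Y$ form an elementary pair if $[X,Y]$ contains no third solution.*

Fix a box $Q_0$ that contains a solution, and a set $U$ of its open coordinates. The box need not be balanced. Give every coordinate $j$ a weight $\lambda_j>0$, write $\lambda^w=\prod_j\lambda_j^{w_j}$, and let $\pi(w)=\lambda^w/Z$ be the resulting distribution on $\Omega(Q_0)$. For $w\in Q_0$ and $u\in U$, put
$$Z(w,u)=\sum_{\substack{w'\in Q_0:\ A(w+w')=2b\\ w'_u\ne w_u}}\lambda^{w'} .$$

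**Lemma 2:** *Let $g:\Omega(Q_0)\to\mathbb R$ and $\phi:Q_0\times U\to[0,\infty)$. Suppose that every elementary pair in $Q_0$ satisfies*
$$(g(X)-g(Y))^2\le\sum_{u\in U:\,X_u\ne Y_u}\ \sum_{w\in[X,Y]}\phi(w,u).\tag{1}$$
*Then*
$$\mathrm{Var}_\pi(g)\le Z^{-2}\sum_{w\in Q_0}\sum_{u\in U}\phi(w,u)\,\lambda^w\,Z(w,u).\tag{2}$$

The proof is in Appendix B. Its idea is to draw two independent solutions, condition on their sum, and repeat this in the smaller box that results. Each repetition loses at most a factor two in variance. By Lemma 1, it also at least halves the total charge $\phi$. The two factors cancel, however many repetitions are needed.

When there are no constraints and all coordinates are binary, Lemma 2 yields the Efron–Stein inequality with its sharp constant.

### B. Elementary Exchanges on a Route

Suppose now that the bandwidths are equal. We scale them to $1$ and round each $C_i$ down to an integer. Let $R$ be the link–flow incidence matrix, and let $s_i$ be the spare capacity of link $i$. Put
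$$w=(x,s),\quad A=[R\mid I],\quad b=(C_i)_i,\quad Q_0=\{0,1\}^n\times\prod_i\{0,\dots,C_i\}.$$
The ones in each column of $A$ are consecutive, so $A$ is totally unimodular [5]. We identify $\Omega(Q_0)$ with $\Omega$, let $U$ be the set of flows, and give the coordinates $s_i$ weight $1$.

A flow $v$ *passes over* node $j$ if $l_v<j<r_v$. In that case $j$ cuts $I_v$ into two *sides*, $\{l_v,\dots,j-1\}$ and $\{j,\dots,r_v-1\}$. Let $\ell^*=L\min\{2C,L\}$.

**Lemma 3:** *Assume unit bandwidths. For every elementary pair $X,Y$ there are points $w^p=(x^p,s^p)\in[X,Y]$, $0\le p\le\ell$, with $\ell\le\ell^*$, $w^0=X$, $w^\ell=Y$ and all $x^p\in\Omega$, such that the following hold.*

*(i) The indices $0<p<\ell$ carry distinct labels $(j_p,v_p)$. The flow $v_p$ passes over node $j_p$, and $X$ and $Y$ differ on it. Moreover $x^p_{v_p}=0$, and $Aw^p=b-\mathbf 1_J$ for one of the two sides $J$ into which $j_p$ cuts $I_{v_p}$.*

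*(ii) There are sets $U_p$ of flows on which $X$ and $Y$ differ, with $\sum_p|U_p|\le2\ell$, such that for every $g$,*
$$|g(X)-g(Y)|\le\sum_{p=0}^{\ell}\sum_{u\in U_p}|\nabla_ug(x^p)| .$$
*For $0<p<\ell$, every flow in $U_p$ has an endpoint at $j_p$.*

The proof is in Appendix C. The difference $Y-X$ is a cycle, which may cross a link many times. Two markers travel around the cycle in opposite directions while staying above the same point of the route. To do so, they may have to retreat and undo earlier changes. This is the classical mountain-climbing argument [6].

## V. Convergence Time and Near-Optimality

### A. Flows of Arbitrary Length

**Theorem 1:** *Assume unit bandwidths. For all contiguous flows, all integer capacities, all positive weights and all $g$,*
$$\mathrm{Var}_\pi(g)\le 2L\min\{2C,L\}\,(1+4\Lambda)\,\mathcal D(g).\tag{3}$$
*In particular, at every temperature $T>0$,*
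$$\tau\le40\,LF^2e^{2c_{\max}/T}.\tag{4}$$

The proof is in Appendix D. We make three observations.

(a) Flow lengths do not appear in the bound. The decisions need not be even approximately Markov over short distances.

(b) The exponent contains the cost of only two flows, however heavily the links are loaded.

(c) With equal bandwidths, a central node could compute $H^*$ by linear programming. The theorem says that uncoordinated updates reach the entire Gibbs distribution.

### B. Bounded-Length Flows

**Theorem 2:** *In the setting of Theorem 1, suppose that every flow uses at most $h$ links. Then*
$$\mathrm{Var}_\pi(g)\le2304\,h^3C^2(1+4\Lambda)^2(C+\Lambda)\,\mathcal D(g).\tag{5}$$
*In particular, $\tau=O(h^3F^5e^{4c_{\max}/T})$, independently of $L$.*

The proof is in Appendix E. It applies (3) to windows of the route, and uses the fact that the bound grows only linearly with their length.

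### C. Optimality and Time Trade-off

**Corollary 1:** *Assume equal bandwidths and any feasible initial decision. Let $\epsilon,\delta\in(0,1)$.*

*(a) At all times $t\ge t_\delta=40LF^2\lambda^2\,[\,n\ln(1+\lambda)+\ln(1/\delta)\,]$, the law of the decision is within $\delta$ of $\pi$ in total variation.*

*(b) Let $T=\epsilon c_{\min}/((1+\epsilon)\ln(2n/\delta))$. Then $t_\delta\le L\,(2n/\delta)^{O(c_{\max}/(\epsilon c_{\min}))}$. At each time $t\ge t_\delta$, we have $H\le(1+\epsilon)H^*$ with probability at least $1-2\delta$.*

*(c) Under the cooling schedule $T(t)=T_0/\ln(1+t)$ with $T_0>2c_{\max}$, the probability that the decision is optimal tends to one.*

The general theorem of [3] requires a constant $T_0$ that grows with the system, whereas [1] uses a fixed one. Part (c) justifies a fixed constant for the present dynamics.

Our bounds also apply when calls actually arrive and depart. In a *single-rate linear loss network* [7], link $i$ has $C_i$ circuits. Calls for each interval $r$ of links arrive as a Poisson process of rate $\nu_r$. A call is lost if one of its links is full. Otherwise it holds one circuit on each of its links for an exponential time of mean one.

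**Corollary 2:** *Let $\Lambda=\max_i\sum_{r\ni i}\nu_r$ be the largest offered load on a link. The relaxation time of a single-rate linear loss network is at most $2L\min\{2C,L\}(1+4\Lambda)$. In particular, it is at most $2L^2(1+4\Lambda)$ for all capacities. If calls use at most $h$ links, it is also at most the constant in (5).*

Both corollaries are proved in Appendix F.

### D. Unequal Bandwidths

The analysis of [1] allows bandwidths to deviate from a common value by a bounded fraction. No positive tolerance of this kind is possible in Theorem 1.

**Theorem 3:** *Fix $T>0$. For every sufficiently large even $m$ there is an instance with $L=m^2$, $n\le m^{32}$, bandwidths $1$ and $1+1/m$, costs $c_k=B_k$, and flows of at most two links, such that*
$$\tau\ge e^m\ge\exp(n^{1/32}).$$

The proof is in Appendix G. A link can be filled exactly only by special mixtures of the two bandwidths. These mixtures are about $m$ flows apart, and passing from one to another wastes much capacity.

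The competing states in this example are equally cheap, so slow mixing does not by itself imply poor decisions. In fact, under bounded ratios, a poor decision can always be improved by a small exchange.

**Lemma 4:** *Suppose that all bandwidths and all costs lie in $[1,\rho]$, and let $\epsilon\in(0,1)$. There is an integer $q=O((\rho/\epsilon)^{20})$ with the following property. If $x\in\Omega$ and $H(x)>(1+\epsilon)H^*$, then some $x'\in\Omega$ differs from $x$ in at most $q$ flows and has $H(x')\le H(x)-\epsilon/6$.*

**Theorem 4:** *Under the assumptions of Lemma 4, let $\delta\in(0,1)$ and*
$$\frac1T=\frac6\epsilon\ln\frac{4(n+1)^q}{\delta}.$$
*There is a time $t^*\le(2n/\delta)^{\mathrm{poly}(\rho/\epsilon)}$ with the following property. For every feasible initial decision and every $t\ge t^*$, the decision at a uniformly random time in $[0,t]$ satisfies $H\le(1+\epsilon)H^*$ with probability at least $1-\delta$.*

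The proofs are in Appendices H and I. Bandwidths and costs can be rescaled separately, so only their ratios are restricted. Theorem 4 therefore covers the bandwidth assumption of [1, Theorem 1] with bounded priority weights, and needs no assumption on flow lengths. Exact optimization in this regime is strongly NP-hard [8]. The exponent is large, and we have not optimized it.

## VI. Related Work and Discussions

**Connection preemption:** With contiguous flows, preemption is the unsplittable flow cover problem on a path, which includes general caching. Centralized algorithms include a 4-approximation [9] and a quasi-polynomial approximation scheme for quasi-polynomially bounded data [10]. There are also schemes under resource augmentation or for special costs [11], and a $p$-approximation for a fixed number $p$ of bandwidths per link [12]. Theorem 4 concerns the Gibbs sampler itself and uses no extra capacity.

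**Loss networks:** Kelly [7] studied the equilibrium of linear networks. Ferrari and Garcia [13] proved ergodicity on the infinite line at small arrival rates. Louth, Mitzenmacher and Kelly [14] showed that blocking probabilities are hard to approximate in general networks. We know of no earlier polynomial bound on the relaxation time for a line with arbitrary capacities, call lengths and loads.

**Rapid mixing:** Encoding a path by a complementary state goes back to Jerrum and Sinclair [15]. For unit capacities, our model is the hard-core model on an interval graph, where polynomial mixing follows from Dyer, Greenhill and Müller [16]. Larger capacities are an obstacle for such arguments. For the related problem of $b$-matchings, canonical paths were constructed for $b\le7$ [17], and a coupling argument handles all $b$ on graphs of bounded degree [18]. Lemma 2 removes the need to choose an explicit decomposition into cycles.

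**Counting integer flows:** Recent approximation schemes count bounded contingency tables and integer flows [19], [20]. The weighted result in [20] already allows $Z$ to be approximated when bandwidths are equal. Theorem 1 addresses a different question, the speed of the given single-flow dynamics.

**Sources of the methods:** The closest technical precedent is the log-concavity theorem of Leake and Mohammadi Yekta [4], on which Lemma 1 is modelled. Conditioning on the sum of two copies is also known as folding in the study of correlation inequalities [21]. Our additions are the variance induction of Lemma 2 and its combination with mountain climbing.

Theorem 2 adapts the local-gap method of Knabe [22], with weighted windows as in Gosset and Mozgunov [23]. Corollary 1(c) uses the argument of Holley and Stroock [24]. Lemma 4 is in the spirit of separator-based analyses of local search [25]. Theorem 4 uses entropy dissipation as in Liu et al. [26]. An earlier approximation scheme by annealing, for matchings, is due to Sasaki and Hajek [27].

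## VII. Conclusions

We have analyzed stochastic relaxation for the preemption of contiguous flows. With equal bandwidths, its relaxation time is polynomial in $L$, $F$ and $e^{c_{\max}/T}$, however long the flows are. Nearly equal bandwidths can destroy this property. Near-optimal decisions are still reached in polynomial time when bandwidths and costs have bounded ratios.

Several questions remain. Our proofs do not cover flows that leave the route and rejoin it, or the truncated link-level dynamics of [1]. We do not know whether the factor $L$ in (4) can be replaced by a polynomial in $F$ and $\lambda$ for flows of unbounded length. The bandwidths in Theorem 3 depend on the instance, so mixing for a fixed pair such as $\{1,2\}$ is also left open.

## Appendix

### A. Proof of Lemma 1

For a box $Q$ and an integer vector $M$ with $AM=2b$, put
$$Q_M=Q\cap(M-Q).$$
The points $w\in Q_M$ correspond to the ordered pairs $(w,M-w)\in Q^2$ with sum $M$. If $Q_M$ is nonempty, it is a box with $\sigma(Q_M)=M$, so it is balanced. If $Q$ is balanced and $\sigma=\sigma(Q)$, then $Q_\sigma=Q$, and every other $Q_M$ is strictly smaller. Here and in Appendix B, sums over $M$ run over integer vectors with $AM=2b$ and $Q_M\ne\emptyset$.

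We use induction on $|Q|$. Write $N=N(Q)$, and let $D=D(Q)$ be the count in the lemma.

The real point $\sigma/2$ satisfies $Aw=b$ and the bounds of $Q$. By the Hoffman–Kruskal theorem [5], a nonempty polytope defined by a totally unimodular matrix, an integer right-hand side and integer bounds has an integer vertex. So $N\ge1$. The reflection $w\mapsto\sigma-w$ preserves solutions and flips $w_u$. Hence exactly half of the solutions have $w_u=a$, and $N/2\ge1$.

By the same reflection, exactly $D$ points $w'\in Q$ have $Aw'=2b-b'$ and $w'_u=1-a$. Pair them with the $D$ points counted in the lemma, and group the pairs by their sum. This gives
$$D^2=\sum_{M:\,M_u=1}D(Q_M).$$
The coordinate $u$ is open in each of these boxes. Grouping the pairs of solutions with $u$-coordinates $a$ and $1-a$ in the same way gives
$$(N/2)^2=\sum_{M:\,M_u=1}N(Q_M)/2 .$$
Remove the term $M=\sigma$ from both sums, and apply the induction hypothesis to any remaining terms. We obtain
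$$D^2-D\le(N/2)^2-N/2 .$$
Since $t^2-t$ is strictly increasing for $t\ge1$ and $N/2\ge1$, it follows that $D\le N/2$. ∎

### B. Proof of Lemma 2

For a balanced box $Q\subseteq Q_0$, define
$$V(Q)=\sum_{X\in\Omega(Q)}\big(g(X)-g(\sigma(Q)-X)\big)^2,\qquad \Phi(Q)=\sum_{\substack{u\in U\\ \text{open in }Q}}\ \sum_{w\in Q}\phi(w,u).$$
We prove by induction on $|Q|$ that
$$V(Q)\le2\Phi(Q).\tag{6}$$
Let $N=N(Q)$ and $\sigma=\sigma(Q)$. If $N\le1$, then $V(Q)=0$. If $N=2$, the two solutions form an elementary pair, and (6) follows from (1).

Let $N\ge3$, and let $\bar g$ be the unweighted mean of $g$ on $\Omega(Q)$. We have $V(Q)\le4\sum_{X\in\Omega(Q)}(g(X)-\bar g)^2$. Therefore
$$\sum_MV(Q_M)=\sum_{X,Y\in\Omega(Q)}(g(X)-g(Y))^2=2N\sum_{X\in\Omega(Q)}(g(X)-\bar g)^2\ge\frac N2V(Q).\tag{7}$$

A coordinate $u\in U$ is open in $Q_M$ exactly when it is open in $Q$ and $M_u=1$. Hence a term $\phi(w,u)$ of $\Phi(Q)$ occurs in $\sum_M\Phi(Q_M)$ once for each $w'\in Q$ with $Aw'=2b-Aw$ and $w'_u=1-w_u$. No other terms occur. By Lemma 1,
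$$\sum_M\Phi(Q_M)\le\frac N2\Phi(Q).\tag{8}$$
Remove the term $M=\sigma$ from (7) and (8). The induction hypothesis gives
$$\Big(\frac N2-1\Big)V(Q)\le\sum_{M\ne\sigma}V(Q_M)\le2\sum_{M\ne\sigma}\Phi(Q_M)\le2\Big(\frac N2-1\Big)\Phi(Q).$$
Since $N/2-1>0$, this proves (6).

Finally, $\pi(X)\pi(Y)=\lambda^{X+Y}/Z^2$ depends only on $X+Y$. Thus
$$\mathrm{Var}_\pi(g)=\frac1{2Z^2}\sum_M\lambda^M\,V((Q_0)_M)\le\frac1{Z^2}\sum_M\lambda^M\,\Phi((Q_0)_M).$$
Expanding $\Phi$ and writing $M=w+w'$ gives (2). ∎

### C. Proof of Lemma 3

*The cycle.* Regard flow $k$ as an arc from node $l_k$ to node $r_k$, and $s_i$ as an arc from $i$ to $i+1$. The column of $A$ for an arc is the indicator of the links under it. Thus $A\chi=0$ says that the net flow of $\chi$ across every link is zero. Equivalently, $\chi$ is a circulation.

Orient an arc $e$ rightwards if $Y_e>X_e$, and leftwards if $Y_e<X_e$. Since $Y-X$ is a nonzero circulation, these arcs contain a simple directed cycle. Let $\chi$ be its signed indicator. Then $X+\chi$ is a solution in $[X,Y]$ other than $X$, so $Y=X+\chi$.

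The leftmost and rightmost nodes of the cycle split it into two paths $P_1,P_2$ with no common inner node. We order each path starting from the leftmost node.

*The climbing graph.* Define a graph whose vertices are *start*, *end*, and all pairs $(j,v)$ in which $j$ is an inner node of one path and $v$ is an arc of the other path that passes over $j$. Such an arc $v$ is a flow, because the arcs $s_i$ have length one.

There is one edge for each pair $(e,f)\in P_1\times P_2$ whose spans on the real line overlap in a segment of positive length. Consider an end $j$ of this segment. If $j$ is an endpoint of both arcs, it is the leftmost or the rightmost node, and it represents *start* or *end* respectively. Otherwise $j$ is an endpoint of one arc and the other arc $v$ passes over it, so it represents $(j,v)$. The edge joins the vertices represented by the two ends of the segment.

The vertices *start* and *end* have degree one, from the two first arcs and the two last arcs respectively. A vertex $(j,v)$ has degree two, with one edge for each of the two cycle arcs at $j$. Hence the component of *start* is a path ending at *end*. Let $\ell$ be its length.

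The cycle has at most $L+1$ arcs, so $\ell\le(L+1)^2/4\le L^2$. Each flow of the cycle is kept in $X$ or in $Y$, so at most $2C$ of them pass over any node. Hence also $\ell\le1+2C(L-1)\le2CL$. Thus $\ell\le\ell^*$.

*The intermediate points.* Attach $X$ to *start* and $Y$ to *end*. At a vertex $(j,v)$, call an arc *completed* if it precedes $j$ on the path of $j$, or precedes $v$ on the path of $v$. Attach to this vertex the point $w$ that equals $Y$ on completed arcs, $0$ on $v$, and $X$ elsewhere. Since $\{X_v,Y_v\}=\{0,1\}$, we have $w\in[X,Y]$.

Let $J_0$ be the side of $I_v$ that the path of $v$ traverses first. The completed arcs and this part of $v$ form a connected piece of the directed cycle, and both ends of the piece lie above $j$. The piece therefore crosses each link equally often in both directions:
$$\sum_{e\text{ completed}}\chi_eA_e+\chi_v\mathbf 1_{J_0}=0,$$
where $A_e$ is the column of $e$.

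If $\chi_v=1$, then $X_v=0$ and $Aw=b-\mathbf 1_{J_0}$. If $\chi_v=-1$, then $X_v=1$ and
$$Aw=b+\mathbf 1_{J_0}-\mathbf 1_{I_v}=b-\mathbf 1_{I_v\setminus J_0}.$$
This proves (i). Writing $w=(x,s)$, we also get $Rx\le Aw\le b$, so $x\in\Omega$.

*The single-flow steps.* To an edge $(e,f)$ attach the decision $z$ that equals $Y$ on flows preceding $e$ or $f$ on their paths, $0$ on those of $e,f$ that are flows, and $X$ on all other flows. We compare $z$ with the decision $x$ at an incident vertex.

- At $(j,v)$, one of $e,f$ is $v$, and the other is an arc $u$ with endpoint $j$. If $u$ is a flow kept in $x$, then $z=x-e_u$. Otherwise $z=x$. The two edges at this vertex give different arcs $u$.
- At *start*, one of $e,f$ is oriented rightwards, so it is not a flow kept in $X$. Hence $z$ is obtained by removing at most one flow.
- At *end*, one of $e,f$ is oriented leftwards, so it is not a flow kept in $Y$. Again at most one flow is removed.

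Let $U_p$ be the set of flows removed at the $p$-th vertex. There are $2\ell$ incidences between vertices and edges along the path. Summing the differences of $g$ over them proves (ii). ∎

### D. Proof of Theorem 1

We apply Lemma 2. For $w=(x,s)\in Q_0$ and a flow $v$, define $\phi(w,v)$ as follows.

1. If $Aw=b$, let $\phi(w,v)=2\ell^*(\nabla_vg(x))^2$.
2. Suppose $x_v=0$ and $Aw=b-\mathbf 1_J$, where $J$ is a side into which some node $j$ cuts $I_v$. The pair $(v,J)$ determines $j$. Let
$$\phi(w,v)=2\ell^*\sum_{u:\ j\in\{l_u,r_u\}}(\nabla_ug(x))^2 .$$
3. In all other cases, let $\phi(w,v)=0$.

In the first two cases $x\in\Omega$, so $\phi$ is well defined.

For an elementary pair, Lemma 3(ii) and the Cauchy–Schwarz inequality give
$$(g(X)-g(Y))^2\le2\ell^*\sum_{p}\sum_{u\in U_p}(\nabla_ug(x^p))^2 .$$
The terms with $p=0$ or $p=\ell$ are values $\phi(X,u)$ or $\phi(Y,u)$ from case 1. The terms with a given inner index $p$ sum to at most $\phi(w^p,v_p)$. The pairs $(w^p,v_p)$ are distinct, because they determine the labels $(j_p,v_p)$. Thus (1) holds.

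We next bound $Z(w,v)$. In case 1, every $w'$ in its definition is a solution, so $Z(w,v)\le Z$.

In case 2, every such $w'=(x',s')$ has $x'_v=1$ and $Rx'\le Aw'=b+\mathbf 1_J$. Since $J\subseteq I_v$, we have $x'-e_v\in\Omega$. Also, $x'$ determines $s'$. Hence $Z(w,v)\le\lambda_vZ$.

Now fix $x\in\Omega$ and a flow $u$, and collect the coefficient of $(\nabla_ug(x))^2$ in (2). Case 1 contributes at most $2\ell^*\pi(x)$. In case 2 there are two choices of $j\in\{l_u,r_u\}$. The flows $v$ passing over $j$ have total weight at most $\Lambda$, and each has two sides $J$. The pair $(x,J)$ determines $s$. So case 2 contributes at most $2\ell^*\cdot4\Lambda\,\pi(x)$. This proves (3).

For (4), lowering each $C_i$ to at most $F$ does not change $\Omega$, so we may assume $C\le F$. Since $\lambda=e^{c_{\max}/T}\ge1$ and $\Lambda\le F\lambda$,
$$\tau\le4LF(1+4F\lambda)(1+\lambda)\le40LF^2\lambda^2 .\qquad∎$$

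### E. Proof of Theorem 2

Assume $|\Omega|>1$. The form $\mathcal D$ is the Dirichlet form of the chain that removes each kept flow at rate $1$, and adds flow $k$ at rate $\lambda_k$ when it fits. Let $-\mathcal L$ be the generator of this chain. Inner products are taken in $L^2(\pi)$.

For $a\in\mathbb Z$, let group $a$ consist of the flows with $(a-1)h<l_k\le ah$. Write $\mathcal L=\sum_a\mathcal L_a$, where $\mathcal L_a$ contains the moves of group $a$. Each $\mathcal L_a$ is self-adjoint and positive semidefinite. Its total jump rate is at most $h(C+\Lambda)$, so its norm is at most
$$G=2h(C+\Lambda).$$
Groups with $|a-a'|\ge2$ share no link. Their operators therefore commute, and $\langle\mathcal L_ag,\mathcal L_{a'}g\rangle\ge0$ for all $g$.

Let $g$ be a unit eigenfunction for the smallest positive eigenvalue $\gamma$ of $\mathcal L$. For an integer $m\ge1$, put
$$\psi_j=\max\{m-|j|,0\},\qquad S_t=\sum_a\psi_{a-t}\mathcal L_a,\qquad \Psi(j)=\sum_i\psi_i\psi_{i+j}.$$
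The sequence $\psi$ is a sum of indicators of centered intervals, so $\Psi$ is even and nonincreasing in $|j|$. Moreover,
$$\sum_j\psi_j=m^2,\qquad\Psi(1)\le m^3,\qquad\Psi(0)-\Psi(1)=\tfrac12\sum_j(\psi_j-\psi_{j+1})^2=m .$$
Consequently,
$$\sum_t\|S_tg\|^2\le\Psi(1)\|\mathcal Lg\|^2+m\sum_a\|\mathcal L_ag\|^2\le m^3\gamma^2+mG\gamma .\tag{9}$$

Let $g_t$ be $g$ minus its conditional expectation given the flows outside the groups with $|a-t|<m$. Then $\langle g,S_tg\rangle=\langle g_t,S_tg\rangle$. These groups lie within $2mh$ consecutive links, and the conditioning only lowers capacities. With $K=4C(1+4\Lambda)$, inequality (3) therefore gives
$$\|g_t\|^2\le2mhK\sum_{a:\,|a-t|<m}\langle g,\mathcal L_ag\rangle .$$
Summing over $t$ yields $\sum_t\|g_t\|^2\le4m^2hK\gamma$.

We have $\sum_t\langle g,S_tg\rangle=m^2\gamma$. By the Cauchy–Schwarz inequality and (9),
$$m^4\gamma^2\le4m^2hK\gamma\,(m^3\gamma^2+mG\gamma),$$
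that is, $m\le4hK(m^2\gamma+G)$. Taking $m=\lceil8hKG\rceil$ gives
$$1/\gamma\le8hKm\le72h^2K^2G .$$
This is (5). The bound on $\tau$ follows as in Appendix D. ∎

### F. Proofs of Corollaries 1 and 2

*Corollary 1(a).* Every $\lambda_k\ge1$, so $\pi(x)\ge(1+\lambda)^{-n}$ on $\Omega$. Apply (4) and the bound following Definition 1.

*Corollary 1(b).* If $H(x)>(1+\epsilon)H^*$, then $x$ preempts some number $d\ge1$ of flows, and
$$\pi(x)\le e^{-(H(x)-H^*)/T}\le e^{-\epsilon H(x)/((1+\epsilon)T)}\le(\delta/2n)^d .$$
The total probability of these decisions is at most $(1+\delta/2n)^n-1\le\delta$. Now apply part (a), with $\lambda=(2n/\delta)^{(1+1/\epsilon)c_{\max}/c_{\min}}$.

*Corollary 1(c).* Let $\mu_t$ be the law at time $t$, and let $\pi_t$ and $\mathcal E_t$ correspond to $T(t)$. Put $f_t=\mu_t/\pi_t$ and $y(t)=\mathrm{Var}_{\pi_t}(f_t)$. Differentiating $1+y=\sum_x\mu_t(x)^2/\pi_t(x)$ gives
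$$y'=-2\mathcal E_t(f_t)+\frac{\mathbb E_{\pi_t}\big[f_t^2\,(H-\mathbb E_{\pi_t}H)\big]}{T_0(1+t)} .$$
Let $\theta=2c_{\max}/T_0<1$. By (4), there are constants $a_1,a_2>0$, depending on the instance, such that
$$y'\le-\frac{2a_1y}{(1+t)^{\theta}}+\frac{a_2(1+y)}{1+t}.$$
Fix $\eta>0$. For all large $t$, the condition $y\ge\eta$ implies $y'\le-a_1\eta(1+t)^{-\theta}$. This rate is not integrable, so eventually $y\le\eta$. Thus $y\to0$. Since $\pi_t$ concentrates on the optimal decisions, so does $\mu_t$.

*Corollary 2.* Replace each call type $r$ with $\nu_r>0$ by $N$ flows of weight $\nu_r/N$. This preserves $\Lambda$. Apply (3) and (5) to functions of the numbers $y_r$ of kept flows of each type.

For large $N$, these counts range over a fixed finite set. Their weights $\prod_r\binom N{y_r}(\nu_r/N)^{y_r}$ converge to $\prod_r\nu_r^{y_r}/y_r!$, which are the stationary weights of the loss network. The form $\mathcal D(g)$ converges to
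$$\mathbb E\sum_ry_r\,(g(y)-g(y-e_r))^2,$$
which is its Dirichlet form. Both inequalities pass to the limit. ∎

### G. Proof of Theorem 3

*The instance.* Let $L=m^2$, $P=m^5$ and $\theta=m^8$. Give each link capacity $P(2+1/m)$.

For $1\le j\le L+1$, flows of type $j$ use the links $\{j-1,j\}\cap\{1,\dots,L\}$. Let $h_j\in\{1,2\}$ be the number of these links. The bandwidth of type $j$ is $b_j=1$ for odd $j$, and $b_j=1+1/m$ for even $j$. Its weight is $\lambda_j=e^{b_j/T}$. There are
$$N_j=\lceil P\theta^{h_jb_j}/\lambda_j\rceil$$
flows of type $j$. Since $h_jb_j\le3$, we have $n\le m^{32}$ for large $m$.

Let $z_j$ be the number of kept flows of type $j$. The spare capacity of link $i$ is
$$s_i=P(2+1/m)-b_iz_i-b_{i+1}z_{i+1},$$
which is a nonnegative multiple of $1/m$. The total $S=\sum_is_i$ equals a constant minus $\sum_jh_jb_jz_j$.

*Probabilities.* A feasible count vector has weight $\prod_j\binom{N_j}{z_j}\lambda_j^{z_j}$. When $|z_j-P|\le2m$, raising $z_j$ by one multiplies this expression by
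$$\frac{\lambda_j(N_j-z_j)}{z_j+1}=\theta^{h_jb_j}\big(1+O(m^{-4})\big),$$
where the constant depends only on $T$. Any vector with all $|z_j-P|\le2m$ is reached from $(P,\dots,P)$ in $O(m^3)$ unit steps. Hence, uniformly over the feasible count vectors in this range,
$$\pi(z)=(1+o(1))\,\kappa\,\theta^{-S}\tag{10}$$
for a common factor $\kappa$.

*Two wells.* Consider a state with $S\le m/4$. Since $L/m>S$, some link has $s_i=0$. At that link, the even type has count $P+rm$ and the odd type has count $P-r(m+1)$, for an integer $r$.

We have $b_j(z_{j+2}-z_j)=s_j-s_{j+1}$. Therefore
$$\sum_{j\text{ of one parity}}|z_{j+2}-z_j|\le S\le m/4 .\tag{11}$$
So all even counts are within $m/4$ of $P+rm$, and all odd counts are within $m/4$ of $P-r(m+1)$. In particular, the state determines $r$.

For $r\in\{0,1\}$, let $W_r$ be the set of states with $S\le m/4$ and this value of $r$. The two sets are disjoint, both lie in the range of (10), and each contains a count vector with $S=0$.

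One update changes one count by at most one, and $S$ by at most $3$. It cannot change $r$ while keeping $S\le m/4$, since $m/4+m/4+1<m$. Thus the process can leave $W_r$ only from
$$\partial W_r=W_r\cap\{S>m/4-3\}.$$

*The bottleneck.* A count vector in $W_r$ is determined by $z_1$, $z_2$ and the differences $z_{j+2}-z_j$. By (11), the vector of differences is a sum of $m/2$ terms, each zero or a signed unit vector. So $W_r$ contains at most $m^2(2L)^{m/2}$ count vectors. By (10),
$$\frac{\pi(\partial W_r)}{\pi(W_r)}\le2m^2(2m^2)^{m/2}\,\theta^{3-m/4}=2^{m/2+1}m^{26-m}.$$
Choose $r$ with $\pi(W_r)\le1/2$, and let $g$ be the indicator of $W_r$. Then $\mathrm{Var}_\pi(g)\ge\pi(W_r)/2$ and $\mathcal E(g)\le n\,\pi(\partial W_r)$. Hence, for large $m$,
$$\tau\ge2^{-m/2-2}m^{m-58}\ge e^m .\qquad∎$$

### H. Proof of Lemma 4

Let $x^*$ be optimal. Let $K^+$ be the set of flows kept in $x^*$ but not in $x$, and $K^-$ the set kept in $x$ but not in $x^*$. For $E\subseteq K^+\cup K^-$, consider reversing the decisions of $x$ on $E$. This lowers the cost by
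$$\mathrm{gain}(E)=c(E\cap K^+)-c(E\cap K^-),$$
where $c(\cdot)$ denotes total cost. It raises the spare capacity $s_i\ge0$ of link $i$ by $d_i(E)$, the load of $E\cap K^-$ on link $i$ minus that of $E\cap K^+$.

Call $E$ *safe* if $s_i+d_i(E)\ge0$ for all $i$. The *density* of a nonempty set $E$ is $\mathrm{gain}(E)/|E|$, and it lies in $[-\rho,\rho]$.

The set $K^+\cup K^-$ is safe, and its gain exceeds $\epsilon H^*\ge\epsilon\,c(K^-)$. Its gain therefore exceeds $\frac{\epsilon}{2+\epsilon}(c(K^+)+c(K^-))$, so its density is at least $\epsilon/3$.

*Claim.* There is an absolute constant $A_0$ such that every safe set $E$ of size $m\ge(A_0\rho)^{20}$ has a nonempty safe subset of size at most $2m/3$ whose density is lower by at most $A_0\rho m^{-1/5}$.

To prove the claim, call a link *thin* if at most $m^{4/5}$ flows of $E$ use it. Add fictitious thin links $0$ and $L+1$. Let $a$ be the last thin link with at most $m/2$ flows of $E$ entirely to its left, and let $a'$ be the next thin link.

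Let $E_1,E_2,E_3$ be the sets of flows of $E$ lying entirely left of $a$, strictly between $a$ and $a'$, and entirely right of $a'$. Then $|E_1|,|E_3|\le m/2$. Every other flow of $E$ uses $a$ or $a'$, so there are at most $2m^{4/5}$ of them. Let $E_0$ consist of those among them that belong to $K^-$.

Form $E'\subseteq E$ by independent choices. Include each flow of $E\cap K^-$ with probability $\frac12+m^{-1/5}$, and each flow of $E\cap K^+$ with probability $\frac12-m^{-1/5}$. For $a<i<a'$, more than $m^{4/5}$ flows of $E$ use link $i$, so
$$\mathbb E\,d_i(E')\ge d_i(E)/2+m^{3/5}.$$

Because flows are intervals, there are at most $2m+1$ different random variables among the $d_i(E')$. Add to them $|E'\cap E_2|$ and $\mathrm{gain}(E'\cap E_2)$. By Hoeffding's inequality, each deviates from its mean by more than $m^{3/5}$ with probability at most
$$2\exp(-2m^{1/5}/\rho^2)\le2\exp(-2m^{1/10}).$$
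For large $A_0$ we can therefore fix $E'$ with no such deviation. Put
$$S_1=E_1\cup E_0,\qquad S_2=(E'\cap E_2)\cup E_0,\qquad S_3=E_3\cup E_0 .$$

These three sets are safe. Outside the region defining $E_j$, the set $S_j$ has no flow of $K^+$, so $d_i(S_j)\ge0$. Inside its region, each of $S_1$ and $S_3$ contains all flows of $E\cap K^-$ that use link $i$, so $d_i(S_j)\ge d_i(E)$. For $a<i<a'$, we have $d_i(S_2)\ge d_i(E')\ge d_i(E)/2$, and $s_i+d_i(E)/2\ge0$.

Each $S_j$ has size at most $m/2+O(m^{4/5})\le2m/3$. Moreover, with absolute constants,
$$\mathrm{gain}(S_1)+2\,\mathrm{gain}(S_2)+\mathrm{gain}(S_3)=\mathrm{gain}(E)+O(\rho m^{4/5}),$$
$$|S_1|+2|S_2|+|S_3|=m+O(m^{4/5}).$$
The quotient of the left-hand sides is a weighted average of the densities of the nonempty sets $S_j$. It differs from the density of $E$ by $O(\rho m^{-1/5})$. This proves the claim.

Let $q=\lceil(A_1\rho/\epsilon)^{20}\rceil$ for a large absolute constant $A_1$. Start from $K^+\cup K^-$, and apply the claim until the size is at most $q$. The sizes decrease geometrically, so the total loss of density is at most
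$$A_0\rho\,q^{-1/5}\sum_{j\ge0}(2/3)^{j/5}\le\epsilon/6 .$$
The final set is nonempty and safe, and its gain is at least $\epsilon/6$. Reversing the decisions on it gives $x'$. ∎

### I. Proof of Theorem 4

Call $x\in\Omega$ *bad* if $H(x)>(1+\epsilon)H^*$. For each bad $x$, fix $x'$ as in Lemma 4. Join $x$ to $x'$ by first removing flows and then adding flows. This path lies in $\Omega$ and has at most $q$ edges.

Every state on the path has probability at least $\lambda^{-q}\pi(x)$. So each edge of the path has coefficient at least $\pi(x)/(2\lambda^{q+1})$ in $\mathcal E$. A given state or edge lies on at most $(n+1)^q$ of these paths. Also, $\pi(x)\le e^{-\epsilon/(6T)}\pi(x')$.

Let $\mu$ be any distribution on $\Omega$, and let $f=\mu/\pi$. For bad $x$,
$$\mu(x)\le2\pi(x)f(x')+2\pi(x)\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2 .$$
Apply the Cauchy–Schwarz inequality along the path, and sum over bad $x$. This gives
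$$\mu(\text{bad})\le(n+1)^q\Big(2e^{-\epsilon/(6T)}+4q\lambda^{q+1}\mathcal E(\sqrt f)\Big).\tag{12}$$
By the choice of $T$, the first term contributes $\delta/2$.

Let $\mu_s=f_s\pi$ be the law of the process at time $s$. Its relative entropy with respect to $\pi$ starts at no more than $n\ln(1+\lambda)$ and remains nonnegative. For $s>0$, its derivative is $-\mathcal E(f_s,\ln f_s)$, where $\mathcal E(\cdot,\cdot)$ is the bilinear form associated with $\mathcal E$. Since $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$ for $a,b>0$, we get
$$\frac1t\int_0^t\mathcal E(\sqrt{f_s})\,ds\le\frac{n\ln(1+\lambda)}{4t}.$$

Average (12) over $s\in[0,t]$. The probability of a bad decision is at most $\delta$ whenever
$$t\ge t^*=2q\,(n+1)^q\,\lambda^{q+1}\,n\ln(1+\lambda)/\delta .$$
Finally, $\lambda\le e^{\rho/T}=(4(n+1)^q/\delta)^{6\rho/\epsilon}$. Hence $t^*\le(2n/\delta)^{O(q^2\rho/\epsilon)}$. ∎
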